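# The Proliferation of Local Maxima in High-Dimensional Projection Pursuit, and Why Their Average Number Is Typical

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit and generalized linear models optimize an empirical average of a nonlinear function of one projection of the data. When the sample size is proportional to the dimension, the Kac–Rice formula gives the *average* number of local optima. The number in a *typical* dataset has remained undetermined. We determine it on the exponential scale for Gaussian data, every even nonlinearity with three bounded derivatives, and every sufficiently large sampling ratio. With high probability there are exponentially many local maxima, and their growth rate equals the Kac–Rice rate. At least as many spurious maxima, on the same scale, remain when the data contain a hidden non-Gaussian direction.

## 1 Introduction

Many learning procedures search for a unit vector $x\in\mathbb R^d$ that optimizes
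$$F(x)=\sum_{i=1}^n\varphi(\langle a_i,x\rangle).$$
In projection pursuit (Friedman & Tukey, 1974) and independent component analysis (Hyvärinen, 1999), the *index* $\varphi$ measures departure from normality. In a generalized linear model, $-\varphi$ is a loss. These objectives are optimized by local search, so the number of local optima is a basic measure of their difficulty.

Maillard et al. (2020) posed this counting problem for Gaussian data with $n/d\to\alpha$. They rigorously computed the growth rate of the expected number of critical points, called the *annealed complexity*. For the rate in a typical dataset, called the *quenched complexity*, they used the non-rigorous replica method. The distinction matters because rare datasets can dominate an expectation. An exponentially large average does not even imply that a typical dataset has a local maximum that is not global. We compute the quenched complexity of local maxima for even indices and large $\alpha$.

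### 1.1 Main Results

The precise assumptions are in Model 2.1, and the precise conclusions are Corollaries 3.9 and 3.10.

**Theorem 1.1 (Informal: the typical number of local maxima).** *Let $a_1,\dots,a_n$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $\varphi$ be even and nonconstant, with three bounded derivatives, and let $N$ be the number of local maxima of $F$ on the unit sphere. For every fixed $\alpha\ge\alpha_0(\varphi)$, as $d\to\infty$ with $n/d\to\alpha$,*
$$\frac1d\log N\longrightarrow\Sigma(\alpha)>0\quad\text{in probability},$$
*where $\Sigma(\alpha)$ is the Kac–Rice rate of Definition 2.3. Moreover, with $G\sim\mathcal N(0,1)$,*
$$\Sigma(\alpha)=\frac12\log b-\frac{b-1}{b+1}+O(\alpha^{-1/2}),\qquad b=\frac{\mathbb E\varphi''(G)^2}{\mathbb E\varphi'(G)^2}>1 .$$

The equality of the two rates is exact at each fixed $\alpha\ge\alpha_0$. The expansion shows that the rate stays bounded away from zero as the sampling ratio grows. Replacing $\varphi$ by $-\varphi$ gives the result for local minima.

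### 1.2 Prior Art

Auer et al. (1995) constructed worst-case datasets on which a single neuron has exponentially many local minima. For Gaussian data, the first-moment analysis of Maillard et al. (2020) was extended to local minima by Asgari et al. (2025) and Maillard et al. (2026). First moments give upper bounds, and these can exclude spurious optima (Ge & Ma, 2017; Montanari & Saeed, 2026). A separate line of work asks which projections of Gaussian data exist, and which can be found efficiently (Bickel et al., 2018; Huang et al., 2026). We know of no earlier rigorous computation of a positive quenched complexity for these empirical objectives.

The closest results concern spherical spin glasses, where the objective is itself a Gaussian field. Subag (2017) applied the second-moment method to the critical points of pure models. Belius & Schmidt (2022) matched the second moment to the squared first moment, on the exponential scale, for local maxima of mixed models with a given radial derivative. We follow them in not conditioning on the objective value. The large-$\alpha$ limit in Theorem 1.1 is the annealed spin-glass rate (Fyodorov, 2015).

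Our objective is not a Gaussian field, and approximating it by one leaves an error in the exponent at every fixed $\alpha$. We remove this error by showing that it vanishes quadratically in the overlap between two maxima. We then combine the second moment with concentration of measure, an idea due to Frieze (1990).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Scalar functions act on vectors coordinatewise. For a law $\nu$ on $\mathbb R$, we write $\nu(f)=\int f\,d\nu$, and $\mathrm{KL}(\nu)$ is its relative entropy with respect to $\mathcal N(0,1)$. The empirical law of the coordinates of $u\in\mathbb R^n$ is $\nu_u$.

### 2.1 The Observational Model

**Model 2.1 (Projection pursuit with Gaussian data).**

(a) *The data* $a_1,\dots,a_n$ are i.i.d. $\mathcal N(0,I_d)$, and form the rows of a matrix $A$.

(b) *The sampling ratio* satisfies $n/d\to\alpha\in(1,\infty)$. We set $\delta=\alpha^{-1/2}$ and $m=d-1$.

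(c) *The index* $\varphi\in C^3(\mathbb R)$ is even and nonconstant, and $|\varphi'|,|\varphi''|,|\varphi'''|\le M$. Rescaling does not move the maxima, so we assume $\mathbb E\varphi'(G)^2=1$.

Unless stated otherwise, the constants $C,c>0$, the constants in $O(\cdot)$, and the meaning of "small $\delta$" depend only on $\varphi$. The notation $o(\cdot)$ refers to $d\to\infty$ with all other parameters fixed.

### 2.2 The Counting Problem

Put
$$p=\varphi',\qquad D=\varphi'',\qquad s(u)=up(u)-D(u),$$
$$\lambda(\nu)=\int up(u)\,\nu(du),\qquad \mu(\nu)=\nu(s)/\delta .$$
Fix a unit vector $x$. Let $u=Ax$, and let $B$ be the $n\times m$ restriction of $A$ to $x^\perp$. Then $u$ and $B$ are independent and standard Gaussian. The spherical gradient and Hessian are
$$\operatorname{grad}F(x)=B^\top p(u),\qquad \operatorname{Hess}F(x)=B^\top\operatorname{diag}(D(u))B-n\lambda(\nu_u)I. \tag{1}$$

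**Definition 2.2 (Counts).** $N$ is the number of local maxima of $F$ on $\mathbb S^{d-1}$. $N^\circ$ is the number of those with nonsingular Hessian and $|p(Ax)|^2>n/4$.

Let $\rho_\nu$ be the limiting spectral law of $B^\top\operatorname{diag}(D(u))B/n$ when $\nu_u\to\nu$ (Fact A.4).

**Definition 2.3 (Kac–Rice rate).** With $\log0=-\infty$, set
$$L(\nu)=\int\log\frac{(\lambda(\nu)-y)_+}{\delta}\,\rho_\nu(dy),\qquad 
\Theta(\nu)=\frac12-\frac12\log\nu(p^2)+L(\nu)-\frac{\mathrm{KL}(\nu)}{\delta^2},$$
and
$$\Sigma(\alpha)=\sup\{\Theta(\nu):\ \mathrm{KL}(\nu)<\infty,\ \nu(p^2)\ge1/4\}.$$

### 2.3 Additional Notation

For standard Gaussian variables $u,v$ with correlation $t$, the Hermite expansion of the odd function $p$ gives
$$\zeta(t):=\mathbb E\,p(u)p(v)=\sum_{k\text{ odd}}q_kt^k,\qquad q_k\ge0,\quad \sum_kq_k=1,\quad \sum_kkq_k=b.$$
Since $p$ is bounded and nonzero, it is not linear. Hence $q_1<1$ and $b>1$. Gaussian integration by parts gives $\mathbb Es(G)=0$ and $\mathbb Es(G)^2=1+b$. Finally, set
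$$w=\frac{2\sqrt b}{1+b},\qquad \Sigma_\infty=\frac12\log b-\frac{b-1}{b+1}>0 .$$

## 3 Analytical Apparatus

For a direction chosen independently of the data, $\mu(\nu_u)$ is close to zero and the Hessian has eigenvalues of both signs. A local maximum must therefore be fitted to the samples closely enough to bias this statistic. We first identify the dominant way to produce that bias. We then show that nearly orthogonal pairs dominate the second moment, and that these pairs behave independently. All proofs are in the appendices.

### 3.1 The Spectrum of the Hessian

The first lemma excludes large eigenvalues. The vector $z$ is needed only for Corollary 3.10.

**Lemma 3.1 (No large eigenvalues).** *Fix $\gamma\in(0,1/M)$ and $\varepsilon>0$. Let $\mathsf D$ be an $n\times n$ diagonal matrix with $\|\mathsf D\|\le M$, and put $\widetilde{\mathsf D}=\mathsf D(I-\gamma\mathsf D)^{-1}$. Let $\Pi$ be an orthogonal projection of corank at most one, and let $|z|\le2\sqrt n$. With probability at least $1-Ce^{-cn}$, every unit vector $(\sigma,v)\in\mathbb R\times\mathbb R^m$ satisfies*
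$$(\sigma z+\Pi Bv)^\top\mathsf D(\sigma z+\Pi Bv)\le\sigma^2z^\top\widetilde{\mathsf D}z+|v|^2\big(m/\gamma+\operatorname{tr}\widetilde{\mathsf D}\big)+\varepsilon n .$$
*Here $C,c$ depend only on $M,\gamma,\varepsilon$.*

For $0<\tau<1/(\delta M)$, define
$$k_\nu(\tau)=\frac1\tau+\nu\Big(\frac{\tau D^2}{1-\delta\tau D}\Big),\qquad
\ell_\nu(\tau)=\tau\mu(\nu)-1-\log\tau+\frac{\nu\big(\log(1-\delta\tau D)+\delta\tau D\big)}{\delta^2}.$$

**Lemma 3.2 (Edge and determinant).** *Fix $K$, and let $\mathrm{KL}(\nu)\le K\delta^2$ with $\delta$ small. All constants here may depend on $K$. Then $k_\nu$ has a unique minimizer $\tau_\nu=b^{-1/2}+O(\delta)$, and*
$$e(\nu):=k_\nu(\tau_\nu)=2\sqrt b+O(\delta).$$
*The right edge of $\rho_\nu$ is $\nu(D)+\delta e(\nu)$. If $\mu(\nu)<e(\nu)$, then $L(\nu)=-\infty$. Otherwise,*
$$L(\nu)=\min_{0<\tau\le\tau_\nu}\ell_\nu(\tau).$$

### 3.2 Analysis of the Average Count

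**Theorem 3.3 (Upper bound).** *In Model 2.1, $\limsup d^{-1}\log\mathbb EN^\circ\le\Sigma(\alpha)$.*

This is a first-moment bound of the kind discussed in Section 1.2. We prove it because we need it under our assumptions. The next lemma shows that the restriction in $N^\circ$ is harmless.

**Lemma 3.4.** *For small $\delta$ and large $d$, we have $\mathbb P(N\ne N^\circ)\le e^{-cn}$.*

Call a law *admissible* if its density with respect to $\mathcal N(0,1)$ is proportional to
$$\exp(\delta ws+\delta^2h),\qquad h\text{ even},\quad |h(u)|\le C_0(1+|u|). \tag{2}$$
The constant $C_0$ is fixed by the following theorem. Every admissible law has $\mathrm{KL}(\nu)=O(\delta^2)$.

**Theorem 3.5 (The dominant law).** *There is $C_0=C_0(\varphi)$ such that, for small $\delta$, we have $\Sigma(\alpha)=\Sigma_\infty+O(\delta)$ and*
$$\Sigma(\alpha)=\sup\{\Theta(\nu):\ \nu\text{ admissible},\ \mu(\nu)>e(\nu)\}.$$

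### 3.3 Analysis of Pairs

For $0\le t<1$, put
$$P=\zeta+t\zeta',\qquad Q=\frac{1-t\zeta}{1-t^2}+\zeta',\qquad \Gamma=tP-\frac{P^2}{Q},\qquad X=\frac{1-\zeta^2}{1-t^2},$$
$$\Psi(t)=4b\Big(\frac1{1+b}-\frac1{1+b+\Gamma}\Big)-\frac12\log X .$$
In the limit $\alpha\to\infty$, $\Psi(t)$ is the exponent that compares pairs of maxima at overlap $t$ with independent pairs.

**Lemma 3.6.** *For $0\le t<1$, we have $Q\ge1$, $\Gamma\ge0$ and $\Psi(t)\le-ct^2$.*

The inequality $\Psi\le0$ corresponds to the one established for spin glasses by Belius & Schmidt (2022). We need the quadratic margin, and give a short proof using the Schwarz–Pick lemma.

Let $\nu$ be admissible, with density $e^f$ relative to $\mathcal N(0,1)$. Writing $W_1$ for the Wasserstein distance, define
$$U=\{u\in\mathbb R^n:\ W_1(\nu_u,\nu)\le\varepsilon_d,\ |\nu_u(f)-\mathrm{KL}(\nu)|\le\varepsilon_d,\ |u|\le2\sqrt n\}.$$
Here $\varepsilon_d\to0$ slowly enough that $\nu^{\otimes n}(U)\to1$. Then $U=-U$, and a change of measure gives
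$$\mathbb P(Ax\in U)=e^{-n\mathrm{KL}(\nu)+o(n)}. \tag{3}$$

Let $(u_i,v_i)_{i\le n}$ be independent standard Gaussian pairs with correlation $t$. Set
$$Y_i=\frac{p(u_i)(v_i-tu_i)+p(v_i)(u_i-tv_i)}{1-t},\qquad R_i=\frac{(p(u_i)-p(v_i))^2}{2(1-t)},\qquad \bar R=\frac1n\sum_iR_i,$$
$$J_t(R)=-\frac12\log\frac{R\,\big(2\nu(p^2)-(1-t)R\big)}{(1+t)\,\nu(p^2)^2}.$$
We set $J_t=+\infty$ when the argument of the logarithm is not positive.

**Theorem 3.7 (Uniform bound for pairs).** *For small $\delta$ and every admissible $\nu$, uniformly in $0\le t<1$,*
$$\mathbb E\Big[\mathbf 1\Big\{u,v\in U,\ \Big|\sum_iY_i\Big|\le1\Big\}\,e^{d\min\{J_t(\bar R),\,3\log(1/\delta)\}}\Big]\le e^{-2n\mathrm{KL}(\nu)+o(n)} .$$

The proof bounds the excess exponent by $\Psi(t)+O(\delta t^2)$. The factor $t^2$ in the error comes from the evenness of $\varphi$, and it makes the result exact at finite $\alpha$.

### 3.4 The Average Count Is Typical

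**Theorem 3.8 (Lower bound, with barriers).** *Let $\delta$ be small, let $\nu$ be admissible with $\mu(\nu)>e(\nu)$, and let $0<2\varepsilon<\Theta(\nu)$. There are $r,c>0$, depending on all these parameters, such that the following holds for large $d$ with probability at least $1-e^{-cd}$. The sphere contains at least $e^{d(\Theta(\nu)-2\varepsilon)}$ disjoint closed geodesic balls of radius $r/5$. In each ball, the value of $F$ at the center exceeds its maximum on the boundary by at least $cn$.*

**Corollary 3.9 (Main result: quenched complexity).** *In Model 2.1, there is $\alpha_0(\varphi)$ such that the following holds for $\alpha\ge\alpha_0$. For every $\varepsilon>0$ there is $c=c(\varphi,\alpha,\varepsilon)>0$ with*
$$\mathbb P\big(|d^{-1}\log N-\Sigma(\alpha)|>\varepsilon\big)\le e^{-cd}$$
*for large $d$. Moreover, $d^{-1}\log\mathbb EN^\circ\to\Sigma(\alpha)$, and $\Sigma(\alpha)=\Sigma_\infty+O(\alpha^{-1/2})>0$.*

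The lower bound persists when there is a signal to be found.

**Corollary 3.10 (Main result: a hidden direction).** *Let $z_1,z_2,\dots$ be i.i.d. and independent of $A$, with any fixed law satisfying $\mathbb Ez_1^2=1$. Let $\alpha\ge\alpha_0$ and $\varepsilon>0$. With probability tending to one,*
$$F^+(x_0,x)=\sum_{i=1}^n\varphi(x_0z_i+\langle a_i,x\rangle)$$
*has at least $e^{d(\Sigma(\alpha)-\varepsilon)}$ local maxima on $\mathbb S^d$ with $|x_0|\le\varepsilon$.*

## 4 Examples

The two robust contrasts of Hyvärinen (1999), $\log\cosh u$ and $-e^{-u^2/2}$, satisfy Model 2.1 after rescaling. For the second, $\mathbb E\varphi'(G)^2=3^{-3/2}$ and $\mathbb E\varphi''(G)^2=2\cdot3^{-3/2}$. Thus $b=2$ and
$$\Sigma_\infty=\tfrac12\log2-\tfrac13\approx0.0132 .$$
For $\varphi(u)=\cos(\omega u)$, we have $b=\omega^2\coth(\omega^2)$. Hence $\Sigma_\infty-\log\omega\to-1$ as $\omega\to\infty$, so the rate can be arbitrarily large.

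## 5 Discussion and Conclusions

For even indices and large sampling ratios, the Kac–Rice rate describes all but an exponentially unlikely set of datasets. Up to an arbitrarily small loss in the exponent, the count is attained by maxima surrounded by barriers of order $n$. We do not claim that a particular algorithm converges to these maxima.

The threshold $\alpha_0$ is not explicit, and small sampling ratios remain open. The bound on the derivatives excludes polynomial indices such as kurtosis. Without evenness, two typical maxima need not be nearly orthogonal, and the two rates may differ. Labels that depend on the features also lie outside our analysis.

## Impact Statement

This is a mathematical study of random objectives. It uses no data about people and introduces no deployed system.

# Appendix

**Appendix organization.** Appendix A states the known results we use. Appendices B, C, D and E prove the statements of Sections 3.1, 3.2, 3.3 and 3.4, respectively.

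## A Standard Results and Definitions

Below, $B$ is an $n\times m$ standard Gaussian matrix with $m\le n$.

**Fact A.1 (Gaussian concentration).** A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2K^2)}$. Consequently, if a set has probability $e^{-o(n)}$, the distance to it exceeds $\varepsilon\sqrt n$ with probability at most $e^{-c(\varepsilon)n}$ for large $n$. Also, $\mathbb P(\|B\|>(2+y)\sqrt n)\le e^{-ny^2/2}$.

**Fact A.2 (Bernstein's inequality).** An average of $n$ independent variables with subexponential norm at most $K$ deviates from its mean by more than $y$ with probability at most $2e^{-c(K)n\min(y,y^2)}$. By diagonalization, this applies to $\xi^\top H\xi/n$ for standard Gaussian $\xi\in\mathbb R^n$ and symmetric $H$ of bounded norm.

**Fact A.3 (Gordon's comparison).** Let $T\subset\mathbb R^n$ be closed, and let $\xi\in\mathbb R^n$ and $\xi'\in\mathbb R^m$ be independent standard Gaussian vectors. Then
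$$\mathbb P(Bv\in T\text{ for some unit }v)\le2\,\mathbb P\big(\operatorname{dist}(\xi,T)\le|\xi'|\big).$$
For compact $T$, this is the Gaussian min–max theorem (Gordon, 1988; Thrampoulidis et al., 2015) applied to $\min_{|v|=1,\,y\in T}\max_{|z|\le1}\langle z,Bv-y\rangle$. Closed sets follow by exhaustion.

**Fact A.4 (Marchenko–Pastur law; Silverstein & Bai, 1995).** Let $n/m\to\delta^{-2}$. Let $\mathsf D$ be deterministic and symmetric with $\|\mathsf D\|\le M$, and suppose that its spectral law converges to the law of $D$ under $\nu$. Then the spectral law of $B^\top\mathsf DB/n$ converges weakly, in probability, to a compactly supported law $\rho_\nu$ with mean $\nu(D)$. For large real $\lambda$, the transform $\mathcal G(\lambda)=\int(\lambda-y)^{-1}\rho_\nu(dy)$ satisfies
$$\lambda=\frac1{\mathcal G(\lambda)}+\nu\Big(\frac D{1-\delta^2\mathcal G(\lambda)D}\Big).$$

**Fact A.5 (Sanov's theorem; Wang et al., 2010).** For standard Gaussian $u\in\mathbb R^n$, the law $\nu_u$ satisfies a large deviation principle in $W_1$ with speed $n$ and rate function $\mathrm{KL}$. The sublevel sets of $\mathrm{KL}$ are compact. Integrals of continuous functions of at most linear growth are continuous in $W_1$.

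## B Proofs for the Hessian

### B.1 Proof of Lemma 3.1

Fix $\sigma\in[-1,1]$ and put $\sigma'=\sqrt{1-\sigma^2}$. Define
$$\Lambda_\sigma=\sigma^2z^\top\widetilde{\mathsf D}z+\sigma'^2(m/\gamma+\operatorname{tr}\widetilde{\mathsf D})+\varepsilon n/2,$$
$$T=\{y:(\sigma z+\sigma'\Pi y)^\top\mathsf D(\sigma z+\sigma'\Pi y)\ge\Lambda_\sigma\}.$$
Completing the square gives $y^\top\mathsf Dy\le|y-y'|^2/\gamma+y'^\top\widetilde{\mathsf D}y'$ for all $y,y'$. Hence $\operatorname{dist}(\xi,T)\le|\xi'|$ implies
$$\Lambda_\sigma\le\sigma'^2|\xi'|^2/\gamma+(\sigma z+\sigma'\Pi\xi)^\top\widetilde{\mathsf D}(\sigma z+\sigma'\Pi\xi).$$
The right side has mean $\Lambda_\sigma-\varepsilon n/2+O(1)$. By Facts A.1 and A.2, this event has probability at most $Ce^{-cn}$. Fact A.3 now gives the claim for this $\sigma$, with $\varepsilon/2$ in place of $\varepsilon$.

When $\|B\|\le3\sqrt n$, both sides of the claim are $O(n)$-Lipschitz in $\arcsin\sigma$, for each direction of $v$. A union bound over a finite grid finishes the proof. ∎

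### B.2 Proof of Lemma 3.2

Pinsker's inequality gives $\nu(D^2)=b+O(\delta)$. The function
$$\tau^2k_\nu'(\tau)=-1+\nu\Big(\frac{\tau^2D^2}{(1-\delta\tau D)^2}\Big)$$
is strictly increasing, and equals $b\tau^2-1+O(\delta)$ on bounded intervals. This gives the claims about $\tau_\nu$ and $e(\nu)$.

Let $\lambda_+$ be the right edge of $\rho_\nu$. Lemma 3.1 with $\gamma=\delta\tau_\nu$ and $\sigma=0$ gives $\lambda_+\le\nu(D)+\delta e(\nu)$.

For the reverse inequality, put $\tau(\lambda)=\delta\mathcal G(\lambda)$, which is analytic and decreasing on $(\lambda_+,\infty)$. For large $\lambda$, Fact A.4 reads
$$\lambda=\nu(D)+\delta k_\nu(\tau(\lambda)).$$
By analyticity, this identity persists while $\tau(\lambda)<\tau_\nu$. The value $\tau_\nu$ cannot be reached at any $\lambda>\lambda_+$, since differentiating there would give $1=0$. Thus the identity holds on all of $(\lambda_+,\infty)$, and $\lambda_+\ge\nu(D)+\delta e(\nu)$.

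We have $\lambda(\nu)=\nu(D)+\delta\mu(\nu)$, so $L(\nu)=-\infty$ if $\mu(\nu)<e(\nu)$. Otherwise, regard $\mu$ as a free variable. Since $\ell_\nu'=\mu-k_\nu$, the minimum of $\ell_\nu$ on $(0,\tau_\nu]$ is attained at $\tau(\lambda)$. Both sides of the claimed formula therefore have $\mu$-derivative $\tau(\lambda)$. Their difference tends to zero as $\mu\to\infty$, so they agree for $\mu>e(\nu)$. Monotone convergence covers $\mu=e(\nu)$. ∎

## C Proofs for the Average Count

Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$. Given $u=Ax$ with $p(u)\ne0$, let $\Pi$ be the projection onto $p(u)^\perp$. Conditionally on $u$, the gradient has law $\mathcal N(0,|p(u)|^2I_m)$ and is independent of $\Pi B$. Moreover,
$$B=\Pi B+\frac{p(u)\operatorname{grad}F(x)^\top}{|p(u)|^2}. \tag{4}$$
Stirling's formula gives, when $\nu_u\to\nu$,
$$|\mathbb S^{d-1}|\,(2\pi|p(u)|^2)^{-m/2}n^m=\exp\Big(d\Big[\tfrac12-\tfrac12\log\nu(p^2)-\log\delta+o(1)\Big]\Big). \tag{5}$$

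### C.1 Proof of Theorem 3.3

**Step 1: The first moment.** Write $\det_+$ for the product of the positive parts of the eigenvalues. Changing variables near each nondegenerate maximum gives
$$N^\circ\le\liminf_{\eta\downarrow0}\frac1{\omega_m\eta^m}\int\mathbf 1\{|\operatorname{grad}F|\le\eta,\ |p(Ax)|^2>n/4\}\,{\det}_+(-\operatorname{Hess}F)\,dx .$$
Fatou's lemma, (4) and dominated convergence yield $\mathbb EN^\circ\le\mathbb E\,\Phi_d(u)$, where
$$\Phi_d(u)=\mathbf 1\{\nu_u(p^2)>1/4\}\,|\mathbb S^{d-1}|\,(2\pi|p(u)|^2)^{-m/2}n^m\,\mathbb E_B\,{\det}_+(\lambda(\nu_u)I-W)$$
and $W=B^\top\Pi\operatorname{diag}(D(u))\Pi B/n$. In this proof, constants may depend on $\alpha$. The bounds $|\lambda(\nu_u)|\le M|u|/\sqrt n$ and $\|W\|\le M\|B\|^2/n$ give $\mathbb E\Phi_d^2\le e^{Cd}$.

**Step 2: The determinant.** Suppose $\nu_u\to\nu$ in $W_1$. Inserting $\Pi$ changes $\operatorname{diag}(D(u))$ by rank at most two, so Fact A.4 applies to $W$.

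For a Lipschitz function $\psi$, the map $B\mapsto m^{-1}\operatorname{tr}\psi(W)$ is $O(K/n)$-Lipschitz on $\{\|B\|\le K\sqrt n\}$. Apply Fact A.1 to a Lipschitz extension, and then let $K\to\infty$. This shows that a fixed deviation from $\rho_\nu(\psi)$ has superexponentially small probability.

Take $\psi(y)=\log\max(\lambda(\nu)-y,\varepsilon)$, use Cauchy–Schwarz on the exceptional event, and let $\varepsilon\downarrow0$. With (5), we obtain
$$\limsup d^{-1}\log\Phi_d(u)\le\tfrac12-\tfrac12\log\nu(p^2)+L(\nu). \tag{6}$$
The left side is $-\infty$ if $\nu(p^2)<1/4$.

**Step 3: Integration over $u$.** Cover the compact set $\{\mathrm{KL}\le K\}$ by finitely many small open balls. By (6) and Fact A.5, the balls can be chosen so that each contributes at most $e^{d(\Sigma(\alpha)+\varepsilon)}$ for large $d$. By Cauchy–Schwarz, their complement contributes at most $e^{d(C-\alpha K+o(1))/2}$. Let $K\to\infty$ and $\varepsilon\downarrow0$. ∎

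### C.2 Proof of Lemma 3.4

For fixed $x$, Fact A.2 gives $\mathbb P(|p(Ax)|\le\frac34\sqrt n)\le2e^{-cn}$. When $\|A\|\le3\sqrt n$, the map $x\mapsto|p(Ax)|$ is $3M\sqrt n$-Lipschitz. Take a union bound over a $1/(16M)$-net of size $e^{Cd}$. For small $\delta$, it follows that $|p(Ax)|^2>n/4$ for all $x$, except with exponentially small probability.

For $v\perp x$, adding $p(Ax)v^\top$ to $A$ preserves $Ax$ and changes the gradient by $|p(Ax)|^2v$. Hence the gradient, as a function of $(A,x)$, is transverse to zero wherever $p(Ax)\ne0$. By parametric transversality, almost surely every critical point in that region is nondegenerate. ∎

### C.3 Proof of Theorem 3.5

**Step 1: Localization.** The variable $s(G)$ is centered and sub-Gaussian. The variational formula for entropy therefore gives $|\mu(\nu)|\le C\sqrt{\mathrm{KL}(\nu)}/\delta$. Jensen's inequality gives $L(\nu)\le\log\mu(\nu)_+$. Thus, whenever $\nu(p^2)\ge1/4$,
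$$\Theta(\nu)\le C+C\sqrt{\mathrm{KL}(\nu)}/\delta-\mathrm{KL}(\nu)/\delta^2. \tag{7}$$

Consider the compact set
$$\mathcal C=\{\nu:\mathrm{KL}(\nu)\le K\delta^2,\ \mu(\nu)\ge e(\nu)\}.$$
On $\mathcal C$, define $\widetilde\Theta$ by replacing $L(\nu)$ with $\ell_\nu(\tau_\nu)$. By Lemma 3.2, $\widetilde\Theta\ge\Theta$, with equality when $\mu=e$. The function $\widetilde\Theta$ also satisfies (7), with $C$ independent of $K$ once $\delta$ is small enough.

The Gaussian tilt proportional to $e^{2\delta ws}$ has $\mathrm{KL}=O(\delta^2)$, $\mu=4\sqrt b+O(\delta)$ and $\Theta\ge-C$. We can therefore fix $K$ so that laws outside $\mathcal C$ are irrelevant to $\Sigma(\alpha)$, and so that any maximizer $\nu_*$ of $\widetilde\Theta$ on $\mathcal C$ has $\mathrm{KL}(\nu_*)<K\delta^2/2$. A maximizer exists by upper semicontinuity.

**Step 2: The first-order condition.** Differentiate along the segment from $\nu_*$ to a law $\nu$ of finite entropy. By the implicit function theorem, the derivatives of $\tau_\nu$ and $e(\nu)$ are integrals against $\nu-\nu_*$ of even functions bounded by $C$. Hence the derivatives of $\widetilde\Theta+\mathrm{KL}/\delta^2$ and of $\mu-e$ are $(\nu-\nu_*)(H_1)$ and $(\nu-\nu_*)(H_2)$, where
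$$H_1=\tau_{\nu_*}s/\delta+O(1),\qquad H_2=s/\delta+O(1).$$
The $O(1)$ terms are uniformly bounded even functions.

Consider maximizing $\nu(H_1)-\mathrm{KL}(\nu)/\delta^2$ subject to
$$(\mu-e)(\nu_*)+(\nu-\nu_*)(H_2)\ge0 .$$
The Gaussian tilt proportional to $e^s$ is strictly feasible for small $\delta$. The law $\nu_*$ solves this concave problem. Otherwise some strictly feasible law would be better, and by convexity of $\mathrm{KL}$, a short step toward it would increase $\widetilde\Theta$ within $\mathcal C$.

Lagrange duality and the Gibbs variational principle give $\beta\ge0$ such that $\beta\,(\mu-e)(\nu_*)=0$ and
$$\frac{d\nu_*}{d\mathcal N(0,1)}\propto e^{\delta^2(H_1+\beta H_2)}=e^{\delta(\tau_{\nu_*}+\beta)(s+\delta h_0)}.$$
Here $h_0$ is even and $|h_0|\le C$.

**Step 3: The multiplier.** The entropy of the tilt by $\theta(s+\delta h_0)$ increases in $\theta\ge0$, and is at least $c\theta^2$ for $\theta\le1$. Since $\mathrm{KL}(\nu_*)\le K\delta^2$, we get $\beta=O(1)$. Consequently,
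$$\mu(\nu_*)=(b^{-1/2}+\beta)(1+b)+O(\delta).$$
Because $(1+b)/\sqrt b<2\sqrt b$, feasibility forces $\beta>0$. Thus $\mu(\nu_*)=e(\nu_*)$ and $\tau_{\nu_*}+\beta=w+O(\delta)$. It follows that $\nu_*$ has the form (2), and that $\Sigma(\alpha)=\widetilde\Theta(\nu_*)=\Theta(\nu_*)$. Substitution gives
$$\Sigma(\alpha)=\tfrac12+\big(\tfrac12+\tfrac12\log b\big)-\tfrac12w^2(1+b)+O(\delta)=\Sigma_\infty+O(\delta).$$

**Step 4: Opening a gap.** Let $\nu_\theta\propto e^{\theta s}\nu_*$ for $0<\theta\le\delta^2$. These laws are admissible after enlarging $C_0$. At $\theta=0$, the derivative of $(\mu-e)(\nu_\theta)$ is $(1+b)/\delta+O(1)>0$. Thus $\mu(\nu_\theta)>e(\nu_\theta)$ for small $\theta$. By Lemma 3.2, $\Theta(\nu_\theta)\to\Theta(\nu_*)$ as $\theta\downarrow0$. ∎

## D Proofs for Pairs

### D.1 Proof of Lemma 3.6

Put
$$j=\frac{t-\zeta}{1-t^2}=\sum_{k\ge3}q_k(t+t^3+\dots+t^{k-2}),\qquad V=\frac{1-t\zeta}{1-t^2}.$$
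Then $(1-q_1)t\le j\le(b-1)/2$. Direct calculation gives
$$V=1+tj,\qquad V^2=X+j^2,\qquad Q=V+\zeta',\qquad P=tQ-j .$$
Thus $Q\ge1$ and $\Gamma=Pj/Q=tj-j^2/Q\ge0$. Since $0\le\zeta\le t$ and $1-\zeta\le b(1-t)$,
$$1+(1-q_1)t^2\le V\le X\le b. \tag{8}$$

The power series $\zeta$ maps the unit disc into itself. The Schwarz–Pick lemma therefore gives $\zeta'\le X$, and
$$\Gamma\le V-1-\frac{V^2-X}{V+X}=\frac{X-1}{1+X/V}\le\frac{X-1}2 . \tag{9}$$

Let $\Psi_1=4b\Gamma/((1+b)(1+b+\Gamma))$ be the first term of $\Psi$. It increases with $\Gamma$, so (9) gives
$$\Psi_1\le\frac{4b(X-1)}{\Xi},\qquad \Xi=(1+b)^2(1+X/V)+(1+b)(X-1).$$
The bound on $j$ gives $V^2\le(1+b)^2/4-(b-X)$. By convexity of $y\mapsto y^{-1/2}$,
$$\frac1V\ge\frac2{1+b}+\frac{4(b-X)}{(1+b)^3}.$$
Substituting, we find
$$\Xi-4b(X+1)\ge\frac{(b-X)\big((b-1)^2+4(X-1)\big)}{1+b}\ge0 .$$
Together with (9), this proves
$$\Psi_1\le\min\Big\{\frac{X-1}{X+1},\ \frac{4b}{(1+b)^2}\cdot\frac{X-1}2\Big\}.$$
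The second bound gives $\Psi\le-c(X-1)$ near $X=1$, because $4b<(1+b)^2$. The first gives the same conclusion on the rest of $[1,b]$, because $\frac12\log X>(X-1)/(X+1)$ for $X>1$. Now apply (8). ∎

### D.2 Proof of Theorem 3.7

We omit the sample index when discussing a single pair, and write $S=s(u)+s(v)$. All constants are uniform in $t$ and in the function $h$ of (2).

**Step 1: Covariances.** We have $\operatorname{Cov}(\varphi(u),\varphi(v))=\int_0^t\zeta$. Passing from $\varphi$ to $s$ multiplies the $k$-th Hermite coefficient by $k$. Hence
$$\mathbb Es(u)\varphi(v)=t\zeta,\qquad \mathbb Es(u)s(v)=tP .$$
Realize the pair as $u=\langle a,x\rangle$ and $v=\langle a,y\rangle$. The derivative of $\varphi(u)$ as $x$ rotates toward $y$ is
$$T_1=p(u)(v-tu)/\sqrt{1-t^2}.$$
Define $T_2$ symmetrically. Since $u$ and $v-tu$ are independent, $\mathbb ET_1=\mathbb Es(u)T_1=0$ and $\mathbb ET_1^2=1$. Differentiating the covariances above in the angle between $x$ and $y$ gives
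$$\mathbb Es(v)T_1=\sqrt{1-t^2}\,P,\qquad \mathbb ET_1T_2=(1-t^2)\zeta'-t\zeta .$$
Since $Y=\sqrt{1-t^2}\,(T_1+T_2)/(1-t)$, we obtain
$$\operatorname{Var}S=2(1+b+tP),\qquad \operatorname{Cov}(S,Y)=2(1+t)P,\qquad \operatorname{Var}Y=2(1+t)^2Q. \tag{10}$$

Also,
$$Y=up(u)+vp(v)-\frac{(u-v)(p(u)-p(v))}{1-t},$$
and $(u-v)/\sqrt{2(1-t)}$ is standard Gaussian. As $p$ is Lipschitz, the variables $S,Y,R$ are subexponential uniformly over $0\le t<1$.

**Step 2: A change of measure.** Choose
$$\kappa_1=\frac{2\sqrt b}{1+b+\Gamma}-w,\qquad \kappa_2=-\frac{(w+\kappa_1)P}{(1+t)Q}.$$
These functions of $t$ are bounded by Lemma 3.6, and both vanish at $t=0$. Let $\pi$ be the Gaussian law of $(u,v)$ tilted by
$$\exp\big(f(u)+f(v)+\delta\kappa_1(S-2\nu(s))+\delta\kappa_2Y\big),$$
and let $e^{\Lambda(t,\delta)}$ be the normalizing constant. On the event in the theorem, the sum of the $n$ exponents is $2n\mathrm{KL}(\nu)+o(n)$. It therefore suffices to prove
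$$e^{n\Lambda(t,\delta)}\,\mathbb E_{\pi^{\otimes n}}e^{d\min\{J_t(\bar R),\,3\log(1/\delta)\}}\le e^{o(n)}. \tag{11}$$

**Step 3: An error that vanishes quadratically.** Hold $h$ fixed, and regard $\delta$ as a variable, also in (2). The terms involving $h$ cancel to second order, and $\nu(s)=\delta w(1+b)+O(\delta^2)$. Using (10),
$$\begin{aligned}\Lambda(t,\delta)&=\delta^2\Big[\tfrac12\operatorname{Var}\big((w+\kappa_1)S+\kappa_2Y\big)-w^2(1+b)-2\kappa_1w(1+b)\Big]+O(\delta^3)\\&=\delta^2\Psi_1(t)+O(\delta^3).\end{aligned}$$

For $t\le1/2$, we can differentiate the bivariate Gaussian density under the integral. Hence $\Lambda$ has uniformly bounded derivatives of each fixed order in $(t,\delta)$. This does not require differentiating $h$.

At $t=0$ we have $\pi=\nu\otimes\nu$, so $\Lambda(0,\delta)=0$. Since $\nu$ is symmetric and $p$ is odd,
$$\partial_t\Lambda(0,\delta)=\mathbb E_{\nu\otimes\nu}\big[uv+\delta\kappa_1'(0)(S-2\nu(s))+\delta\kappa_2'(0)(p(u)v+p(v)u)\big]=0 .$$
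Taylor's theorem in both variables now improves the expansion to
$$\Lambda(t,\delta)=\delta^2\Psi_1(t)+O(\delta^3t^2). \tag{12}$$
For $t\ge1/2$, (12) is the expansion already obtained.

Let $R_\pi=\mathbb E_\pi R$. Then $R_\pi=(1-\zeta)/(1-t)+O(\delta)$ and $\nu(p^2)=1+O(\delta)$. Both factors in the numerator of $J_t(R_\pi)$ are therefore at least $1-O(\delta)$. Thus $J_t$ has uniformly bounded first and second derivatives within distance $1/4$ of $R_\pi$. We claim that
$$J_t(R_\pi)=-\tfrac12\log X+O(\delta t^2),\qquad J_t'(R_\pi)=O(t). \tag{13}$$
For $t\ge1/2$, this follows from the preceding estimates. For $t\le1/2$, put $\chi=1-(1-t)R_\pi/\nu(p^2)$. This smooth function vanishes at $t=0$ and equals $\zeta(t)$ at $\delta=0$, so $\chi=\zeta+O(\delta t)$. Now (13) follows from
$$J_t(R_\pi)=-\frac12\log\frac{1-\chi^2}{1-t^2},\qquad J_t'(R_\pi)=-\frac{(1-t)\chi}{\nu(p^2)(1-\chi^2)} .$$

**Step 4: Fluctuations of $\bar R$.** By Cauchy–Schwarz, $R$ remains uniformly subexponential under $\pi$ for small $\delta$. Put $y=\bar R-R_\pi$. By Fact A.2, the event $|y|>1/4$ contributes at most
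$$2\exp\big(d\,[\,C+3\log(1/\delta)-c/\delta^2\,]\big)\le2$$
to the left side of (11).

When $|y|\le1/4$, (13) gives
$$J_t(\bar R)\le J_t(R_\pi)+Ct|y|+Cy^2\le J_t(R_\pi)+\delta t^2+C'y^2/\delta .$$
Since $d/\delta=(\delta+o(1))n$, Fact A.2 shows that $\mathbb E[e^{C'dy^2/\delta};\,|y|\le1/4]\le C$ for small $\delta$. By (12) and (13), the remaining contribution is at most
$$\exp\big(d\,[\Psi(t)+O(\delta t^2)]+o(n)\big).$$
By Lemma 3.6, the bracket is nonpositive for small $\delta$. This proves (11). ∎

## E Proofs for the Typical Count

### E.1 Proof of Theorem 3.8

Put $\lambda=\lambda(\nu)$, $g=\delta(\mu(\nu)-e(\nu))/3$ and $\eta=1/n$. By Lemma 3.2, the right edge of $\rho_\nu$ is $\lambda-3g$. Except in Step 3, constants may depend on $\alpha$ and $\nu$.

For a small $r>0$ chosen below, call $x$ *good* if:

1. $Ax\in U$ and $|\operatorname{grad}F(x)|\le\eta$;
2. $\|A\|\le5\sqrt n$;
3. $\operatorname{Hess}F\preceq-gnI$ throughout the geodesic ball of radius $r$ around $x$;
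4. $\det(-\operatorname{Hess}F(x))\ge(n\delta)^me^{d(L(\nu)-\varepsilon)}$.

Let $Z$ be the surface measure of the set of good points.

**Step 1: The first moment.** Condition on any values of $u=Ax$ and of the gradient that satisfy condition 1. We show that conditions 2–4 hold with probability tending to one, uniformly in these values. The last term of (4) has norm $o(1)$, so condition 2 follows from Fact A.1.

Suppose that condition 2 holds and that $y$ is within distance $r$ of $x$. Then
$$\mathcal I=\{i:|\langle a_i,y-x\rangle|>\sqrt r\}$$
has at most $25rn$ elements. Let $\mathsf D^{\mathcal I}$ be $\operatorname{diag}(D(u))$ with the entries in $\mathcal I$ replaced by $M$. Then
$$\operatorname{diag}(D(Ay))\preceq\mathsf D^{\mathcal I}+M\sqrt r\,I .$$
Each unit vector orthogonal to $y$ is within $2r$ of a unit vector orthogonal to $x$. Also, $|\lambda(\nu_{Ay})-\lambda|\le Cr+o(1)$. By (1) and (4),
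$$\lambda_{\max}(\operatorname{Hess}F(y))\le\lambda_{\max}(B^\top\Pi\mathsf D^{\mathcal I}\Pi B)-n\lambda+C\sqrt r\,n+o(n).$$

For each fixed set $\mathcal I$ of size at most $25rn$, apply Lemma 3.1 with $\gamma=\delta\tau_\nu$, $\sigma=0$ and error $g$. It bounds the first term on the right by $n(\lambda-2g+Cr+o(1))$. The failure probability is $Ce^{-cn}$, with $c$ independent of $r$. There are at most $e^{Cnr\log(1/r)}$ such sets. For small $r$, a union bound gives condition 3.

Under conditions 2 and 3, the spectrum of $-\operatorname{Hess}F(x)/n$ lies in a fixed compact subset of $(0,\infty)$. Fact A.4 then gives condition 4. Using (3) and the Gaussian law of the gradient, we conclude that
$$\mathbb EZ=|\mathbb S^{d-1}|\,\omega_m\eta^m\,(2\pi n\nu(p^2))^{-m/2}\,e^{-n\mathrm{KL}(\nu)+o(n)}. \tag{14}$$

**Step 2: From good points to maxima.** Call a critical point a *peak* if $\operatorname{Hess}F\preceq-gnI$ within distance $r/2$ of it. Distinct peaks are at least $r/2$ apart. If $x$ is good, strong concavity along geodesics shows that the maximizer of $F$ on its ball is a peak within distance $2\eta/(gn)$ of $x$. We attach $x$ to this peak.

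Let $x,x'$ be good points attached to the same peak, and let $v$ be the projection of $x'$ onto $x^\perp$. By condition 2, the Euclidean derivatives of $F$ of orders one to three are $O(n^{3/2})$. Taylor's theorem gives
$$|\operatorname{grad}F(x)+\operatorname{Hess}F(x)v|\le\eta+Cn^{3/2}\big(4\eta/(gn)\big)^2\le\eta(1+1/d)$$
for large $d$. Thus $v$ lies in an ellipsoid determined by $x$. Projection changes surface measure here by a factor of at most two. By condition 4, the good points attached to one peak have measure at most
$$\mathcal V=6\,\omega_m\eta^m(n\delta)^{-m}e^{-d(L(\nu)-\varepsilon)} .$$
There are therefore at least $Z/\mathcal V$ peaks. By (5) and (14),
$$\mathbb EZ/\mathcal V=e^{d(\Theta(\nu)-\varepsilon+o(1))}. \tag{15}$$

**Step 3: The second moment.** The good set is invariant under $x\mapsto-x$, so it suffices to consider pairs with $t=\langle x,y\rangle\ge0$. Good points within distance $r/4$ share a peak. Such pairs contribute at most $\mathcal V\,\mathbb EZ\le(\mathbb EZ)^2$ to $\mathbb EZ^2$.

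Now let $0\le t\le\cos(r/4)$, and write $u=Ax$ and $v=Ay$. If both points are good, the gradient components in their common plane give
$$|\langle p(u),v-tu\rangle|\le\eta,\qquad|\langle p(v),u-tv\rangle|\le\eta .$$
Hence $|\sum_iY_i|\le1$ for large $d$, and
$$\frac1n\,[\,p(u)\ \ p(v)\,]^\top[\,u\ \ v\,]=\lambda\begin{pmatrix}1&t\\t&1\end{pmatrix}+o(1).$$

Let $n^2\Delta$ be the Gram determinant of $p(u),p(v)$. By condition 2, the Gram determinant of $u,v$ is at most $625n^2(1-t^2)$. The Cauchy–Schwarz inequality for determinants gives
$$\Delta\ge(1-o(1))\lambda^4(1-t^2)/625 .$$
Furthermore, (2) and Gaussian integration by parts give
$$\lambda=\mathbb ED(G)+\tfrac12\delta w\,\mathbb E[(1+G^2)p(G)^2]+O(\delta^2).$$
Thus $|\lambda|\ge c\delta$ for small $\delta$, whether or not $\mathbb ED(G)$ vanishes. Since $u,v\in U$,
$$\Delta=(1-t)\bar R\,\big(2\nu(p^2)-(1-t)\bar R\big)+o(1).$$
It follows that $J_t(\bar R)\le3\log(1/\delta)$, and that
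$$\Delta=(1+o(1))(1-t^2)\,\nu(p^2)^2e^{-2J_t(\bar R)} .$$

Conditionally on $u,v$, the components of the two gradients orthogonal to the plane are jointly Gaussian. Their density is at most $(2\pi n)^{-(d-2)}\Delta^{-(d-2)/2}$. Both components must have norm at most $\eta$. Keeping the restrictions on $u,v$ just derived and applying Theorem 3.7, we obtain
$$\mathbb P(x,y\text{ good})\le\Big(\frac{\mathbb EZ}{|\mathbb S^{d-1}|}\Big)^2(1-t^2)^{-d/2}e^{o(d)}$$
uniformly in this range of $t$. The overlap of two uniform points has density proportional to $(1-t^2)^{(d-3)/2}$, with a polynomial normalizing factor. Hence
$$\mathbb EZ^2\le e^{o(d)}(\mathbb EZ)^2 .$$

**Step 4: From small probability to high probability.** By the Paley–Zygmund inequality, the set of matrices $\mathcal A=\{Z\ge\mathbb EZ/2\}$ has probability $e^{-o(d)}$. By (15), every $A'\in\mathcal A$ has at least $e^{d(\Theta(\nu)-2\varepsilon)}$ peaks. The closed balls of radius $r/5$ around them are disjoint. In each ball, $F_{A'}$ drops by at least $gnr^2/50$ from the center to the boundary.

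Since $|\varphi'|\le M$,
$$\sup_x|F_A(x)-F_{A'}(x)|\le M\sqrt n\,\|A-A'\|_{\mathrm F}.$$
By Fact A.1, with probability at least $1-e^{-cd}$ there is $A'\in\mathcal A$ for which the right side is at most $gnr^2/200$. On the same balls, $F_A$ then drops by at least $gnr^2/100$. ∎

### E.2 Proof of Corollary 3.9

Choose $\alpha_0$ so that all the smallness requirements on $\delta$ hold and, by Theorem 3.5, $\Sigma(\alpha)>0$. The upper tail bound follows from Theorem 3.3, Lemma 3.4 and Markov's inequality.

For the lower tail, Theorem 3.5 supplies an admissible $\nu$ with $\mu(\nu)>e(\nu)$ and with $\Theta(\nu)$ arbitrarily close to $\Sigma(\alpha)$. Each ball in Theorem 3.8 contains a local maximum in its interior, which gives the bound. Together with Lemma 3.4, this also gives $\liminf d^{-1}\log\mathbb EN^\circ\ge\Sigma(\alpha)$. ∎

### E.3 Proof of Corollary 3.10

Write $z=(z_1,\dots,z_n)$. By the strong law of large numbers, almost surely $|z|^2/n\to1$, $\max_{i\le n}z_i^2/n\to0$, and
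$$\lim_{r\downarrow0}\limsup_{n\to\infty}\max_{|\mathcal I|\le49rn}\frac1n\sum_{i\in\mathcal I}z_i^2=0 .$$
Fix such a sequence, and choose $\nu$ as in Appendix E.2. We make two changes to Appendix E.1.

First, with $\gamma=\delta\tau_\nu$, add the following requirements to $U$:
$$|\langle z,p(u)\rangle|\le\varepsilon_dn,\qquad\Big|\sum_i(z_i^2-1)\frac{D(u_i)}{1-\gamma D(u_i)}\Big|\le\varepsilon_dn .$$
Under $\nu^{\otimes n}$, both sums have mean $o(n)$ and variance $o(n^2)$. Thus (3) still holds if $\varepsilon_d\to0$ slowly, and $U$ is still symmetric.

Second, strengthen condition 3 by requiring $\operatorname{Hess}F^+\preceq-gnI$ within distance $r$ of $(0,x)$ in $\mathbb S^d$. The matrix $[\,z\ \ A\,]$ has norm at most $7\sqrt n$, so the sets $\mathcal I$ in Step 1 now have at most $49rn$ elements. For $\mathsf D=\mathsf D^{\mathcal I}$, the new requirement on $U$ gives
$$z^\top\widetilde{\mathsf D}z\le\operatorname{tr}\widetilde{\mathsf D}+C\sum_{i\in\mathcal I}(1+z_i^2)+o(n)\le\operatorname{tr}\widetilde{\mathsf D}+m/\gamma$$
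for small $r$. Lemma 3.1, now with general $\sigma$, therefore gives the same Hessian bound, and (14) holds. We may take $r\le\varepsilon$.

Steps 2 and 3 apply unchanged to the smaller set of good points. Let $x_*$ be a peak to which a good point is attached. Then $\operatorname{Hess}F^+\preceq-gnI$ within distance $r/2$ of $(0,x_*)$, and the gradient of $F^+$ there has norm $|\langle z,p(Ax_*)\rangle|=o(n)$. Hence $F^+$ drops by at least $gnr^2/50-o(n)$ at distance $r/5$.

Step 4, with $z$ held fixed, now produces a local maximum of $F^+$ in each of these disjoint balls. Each of them satisfies $|x_0|\le r/5\le\varepsilon$. ∎
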